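# Independent cycles for partial sums in Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Harris ergodic Markov chain can be cut into tours, but without a 1-step minorization the tour sums are only 1-dependent. We ask whether this dependence can be removed. For every Harris ergodic chain, every measurable $\mathbb R^d$-valued function $f$ and every $\varepsilon>0$, we group the tours into cycles at whose ends the partial sums of $f$ stay forever within $\varepsilon$ of a random walk. The steps of the walk and the cycle lengths are jointly iid, and the cycles inherit every polynomial moment of the tours. No smoothness, lattice, moment or nondegeneracy condition is needed. One cannot take $\varepsilon=0$, even for random scan Gibbs samplers, and regenerations of this kind can be forced to lose exponential moments. As an application, the optimal multivariate strong invariance principle for regenerative processes passes to chains with an $l$-step minorization.

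## 1 Introduction

Much of the output analysis for Markov chain Monte Carlo (MCMC) rests on regeneration. Let $\{X_t\}_{t\ge1}$ be a Harris ergodic chain, let $f$ take values in $\mathbb R^d$, and write $S_n=\sum_{t=1}^n f(X_t)$. Under a 1-step minorization, the splitting of Athreya and Ney (1978) and Nummelin (1978) cuts the chain into independent and identically distributed (iid) tours. Along the regeneration times, $(S_n,n)$ is then a random walk. In general only an $l$-step minorization is available, and neighbouring tours are dependent (Glynn, 2011).

The two cases have developed separately. The strong invariance principles (SIPs) of Csáki and Csörgő (1995), Jones et al. (2006) and Merlevède and Rio (2015) use independent tours. When such tours have $p>2$ moments, Bashtova and Shashkin (2020) obtain the optimal multivariate rate $o(n^{1/p})$. For 1-dependent tours, Banerjee and Vats (2024) obtain an explicit rate whose exponent is at least $1/4$. Pengel, Yang and Zhou (2024) obtain the exponent $1/p$ under a 1-step minorization and $1/4+1/(4(p-1))$ under an $l$-step one.

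These results take the tours as given. We ask whether a better choice of cuts makes the sums independent. The question concerns the sums of one given $f$, since the path itself may have no classical regenerations. In a random scan Gibbs sampler, for example, consecutive states always share a component.

The closest earlier work is on Markov additive processes. Ney and Nummelin (1987) obtain an embedded random walk by assuming a minorization for the joint law of the state and the sum. Niemi and Nummelin (1986) derive such a minorization from a non-singularity condition. In the absence of such conditions, the 1-dependence has been handled within each proof, as in the Markov renewal theorem of Alsmeyer (1994).

We show that an exact embedded random walk need not exist, but that one always exists up to a uniformly small error. For any $\varepsilon>0$ there are times $R_0<R_1<\cdots$ and vectors $Y_k$ such that the pairs $(Y_k,R_k-R_{k-1})$ are iid and

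$$
\sup_{k\ge1}\Big\|S_{R_k}-S_{R_0}-\sum_{j=1}^kY_j\Big\|\le\varepsilon\qquad\text{with probability 1}.\tag{1}
$$

Section 2 states this result, two limits on improving it, and the resulting SIP. Section 3 gives consequences for variance estimation. The proofs are in the appendices.

## 2 Definitions and main result

### 2.1 Markov chains and wide-sense regeneration

Let $P$ be a $\pi$-Harris ergodic transition kernel on a standard Borel space $\mathcal X$. There are $l\ge1$, a function $h:\mathcal X\to[0,1]$ with $\mathbf E_\pi h>0$, and a probability measure $Q$ such that

$$
P^l(x,\cdot)\ge h(x)Q(\cdot)\qquad\text{for all }x\in\mathcal X .
$$

We use the standard split chain (Meyn and Tweedie, 2009, Section 17.3). At each time $t=1,1+l,1+2l,\dots$, toss a coin with success probability $h(X_t)$. Draw $X_{t+l}$ from $Q$ after a success and from the residual kernel after a failure. Then fill in the intermediate states from their conditional law given $X_t$ and $X_{t+l}$. After a success, call $t+l-1$ a regeneration time.

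Let $T_0<T_1<\cdots$ be the regeneration times. The $k$th tour is $(X_{T_{k-1}+1},\dots,X_{T_k})$. For measurable $f:\mathcal X\to\mathbb R^d$, put

$$
\xi_k=X_{T_k+1},\qquad Z_k=S_{T_k}-S_{T_{k-1}},\qquad \tau_k=T_k-T_{k-1},\qquad \zeta_k=(Z_k,\tau_k)\in\mathbb R^{d+1}.
$$

Let $\mathcal F_k$ be the history of the construction up to $\xi_k$, enlarged by an independent uniform variable for each index $0,\dots,k$. A *stopping index* is a finite stopping time of this filtration.

Given $\mathcal F_{k-1}$, the joint law of the $k$th tour and $\xi_k$ depends only on $\xi_{k-1}$, and $\xi_k$ has law $Q$. Hence there is a probability kernel $K$ with

$$
\Pr(\xi_k\in dy,\ \zeta_k\in ds\mid\mathcal F_{k-1})=Q(dy)\,K_{\xi_{k-1},y}(ds).\tag{2}
$$

The 1-dependence arises because $\xi_k$ enters the laws of both $\zeta_k$ and $\zeta_{k+1}$. We write $\mathbf E_Q$ for expectations over a tour started from $Q$.

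### 2.2 Main result

**Theorem 1.** *Let $\{X_t\}_{t\ge1}$ be Harris ergodic with any initial distribution, let $f:\mathcal X\to\mathbb R^d$ be measurable, and let $\varepsilon>0$. There are stopping indices $N_0<N_1<\cdots$ and $\mathcal F_{N_k}$-measurable vectors $Y_k$ $(k\ge1)$ and $w_k$ $(k\ge0)$ such that, with $R_k=T_{N_k}$ and $\sigma_k=R_k-R_{k-1}$, the following hold.*

*(a) With probability 1, $\|w_k\|\le\varepsilon/2$ for all $k$ and*
$$S_{R_k}-S_{R_{k-1}}=Y_k+w_k-w_{k-1}.$$
*In particular, (1) holds.*

*(b) The triples $(Y_k,\sigma_k,N_k-N_{k-1})$, $k\ge1$, are iid. The pair $(X_{R_k+1},w_k)$ is independent of the first $k$ triples, and its law does not depend on $k$.*

*(c) The number of tours in a cycle, $N_1-N_0$, has finite moments of all orders.*

*(d) Let $H_i$ be a fixed nonnegative function evaluated on the $i$th tour, with $\mathbf E_QH_1^p<\infty$ for some $p\ge1$. Then the cycle totals $\sum_{i=N_{k-1}+1}^{N_k}H_i$ are identically distributed and have a finite $p$th moment.*

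*Proof.* See Appendix B. ∎

**Remark 1.** It is not hard to find cuts at which the dependence changes the sum only slightly (Lemma 1). Discarding these changes produces an error that accumulates, so we carry them forward in the offset $w_k$. The offset starts as a small random perturbation. Each cycle is stopped so that the new offset again has the original law, whatever the walk has done. The main difficulty is that $f$ may be arbitrarily close to lattice-valued at infinitely many scales. We handle this by building the law of the perturbation from the chain itself (Lemma 2).

**Remark 2.** Several ingredients are classical. The first step of Lemma 1 adapts the proof that small sets exist (Orey, 1971). Lemma 2 uses a randomized box spline (de Boor, Höllig and Riemenschneider, 1993), and Lemma 3 extracts a Bernoulli part (McDonald, 1979). The stopping rule is a filling scheme (Rost, 1971), and the independence in (b) is an intertwining argument in the manner of Rogers and Pitman (1981). Parts (a)–(c) use only (2), so they also apply to sums $\sum_k g(\xi_{k-1},\xi_k)$ of any two-block factor of an iid sequence.

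The next result limits what can be improved in (a) and (c).

**Theorem 2.**

*(a) Suppose that $\pi(dx)P(x,dy)$ is singular with respect to $\pi\otimes\pi$, and that the law of $X_1$ is absolutely continuous with respect to $\pi$. There is a bounded measurable $f:\mathcal X\to\mathbb R$ such that $S_{R_1}-S_{R_0}$ and $S_{R_2}-S_{R_1}$ are dependent for all finite random times $0\le R_0<R_1<R_2$, on any extension of the probability space.*

*(b) There are a uniformly ergodic chain and a bounded $f:\mathcal X\to\mathbb R$ with the following property. Let $R_0+1<R_1+1$ be finite randomized stopping times, with $w_0$ known at the first and $Y_1,w_1$ known at the second. Suppose that*

- *$S_{R_1}-S_{R_0}=Y_1+w_1-w_0$;*
- *$(X_{R_1+1},w_1)$ has the law of $(X_{R_0+1},w_0)$ and is independent of $(Y_1,R_1-R_0)$;*
- *$w_0$ is bounded and independent of $X_{R_0+1}$.*

*Then $\mathbf E e^{c(R_1-R_0)}=\infty$ for every $c>0$.*

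*Proof.* See Appendix C. ∎

**Remark 3.** Part (a) covers every random scan Gibbs sampler with at least two blocks whose target has a Lebesgue density. The random scan probit sampler of Banerjee and Vats (2024) is one example. In part (b) all tours have length 2, and the cycles constructed for Theorem 1 satisfy the three conditions. We do not know whether offsets that depend on the state could restore an exponential moment.

Limit theorems for iid cycles can now be applied directly. Let $\Sigma_f$ denote the covariance matrix in the Markov chain central limit theorem.

**Theorem 3.** *Let $\{X_t\}_{t\ge1}$ be Harris ergodic with any initial distribution, and let $\mathbf E_\pi\|f\|<\infty$. Suppose that for some $p>2$,*

$$
\mathbf E_Q\tau_1^p<\infty\qquad\text{and}\qquad \mathbf E_Q\max_{T_0<n\le T_1}\Big\|\sum_{t=T_0+1}^n\big(f(X_t)-\mathbf E_\pi f\big)\Big\|^p<\infty.\tag{3}
$$

*Then the chain can be constructed together with a standard $d$-dimensional Wiener process $W$ so that*

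$$
\big\|S_n-n\mathbf E_\pi f-\Sigma_f^{1/2}W(n)\big\|=o(n^{1/p})\qquad\text{with probability 1}.
$$

*Moreover, for the cycles of Theorem 1,*

$$
\Sigma_f=\mathbf{Var}(Y_1-\sigma_1\mathbf E_\pi f)\big/\mathbf E\sigma_1.\tag{4}
$$

*Proof.* See Appendix D. ∎

**Remark 4.** Suppose $\mathbf E_\pi\|f\|^s<\infty$ for some $s>p$. Banerjee and Vats (2024, proof of Theorem 2) verify (3) when the chain is geometrically ergodic, or polynomially ergodic of order greater than $ps/(s-p)$. Under these hypotheses, Theorem 3 replaces their rate $n^{\max\{1/p,1/4\}}\log n$ by $o(n^{1/p})$. Under (3) this rate is optimal, already for iid sequences (Komlós, Major and Tusnády, 1976). Optimal rates under other dependence conditions are studied by Berkes, Liu and Wu (2014) and in the preprint arXiv:2612.25775. We have not compared the hypotheses of the latter with (3).

## 3 Application to MCMC variance estimation

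### 3.1 Batch means estimator

Consider batches of size $b_n=\lfloor n^\nu\rfloor$, where $0<\nu<1$. Given an SIP with rate $\kappa(n)$, the strong consistency theorem of Vats, Flegal and Jones (2019) requires $\kappa(n)^2\log(n)/b_n\to0$. An exponent of at least $1/4$ forces $\nu>1/2$.

Under the hypotheses of Remark 4, the requirement becomes $\nu>2/p$, with no 1-step minorization. The usual choice $\nu=1/2$ is therefore covered when $p>4$, and $\nu=1/3$ when $p>6$.

### 3.2 Regenerative estimator

The wide-sense regenerative formula for $\Sigma_f$ contains two lag-one covariances (Henderson and Glynn, 2001; Banerjee and Vats, 2024), and its sample version need not be positive semidefinite. Formula (4) has no such terms. From $k$ cycles define

$$
\tilde f_k=\frac{\sum_{j\le k}Y_j}{\sum_{j\le k}\sigma_j},\qquad
\tilde\Sigma_k=\frac{\sum_{j\le k}(Y_j-\sigma_j\tilde f_k)(Y_j-\sigma_j\tilde f_k)^\top}{\sum_{j\le k}\sigma_j}.
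$$

By (1), $\tilde f_k$ is within $\varepsilon/(R_k-R_0)$ of the Monte Carlo average over the same cycles. The matrix $\tilde\Sigma_k$ is positive semidefinite, and under (3) it is strongly consistent by the iid strong law. This is an existence statement: the stopping rule uses $K$, and we do not propose it as an algorithm.

## Appendix A. Some preliminary results

Put $K^1=K$ and $K^{n+1}_{x,z}=\int Q(dy)\,K^n_{x,y}*K_{y,z}$. This is the law of $\zeta_1+\dots+\zeta_{n+1}$ given $\xi_0=x$ and $\xi_{n+1}=z$.

A *link* consists of a set $C$ with $Q(C)>0$, an integer $m\ge1$, a constant $\gamma>0$ and a probability kernel $L$ such that

$$K^m_{x,y}\ge\gamma L_{x,y}\qquad\text{for all }x,y\in C.$$

It has *width at most $\delta$* if a single set of diameter at most $\delta$ carries every $L_{x,y}$. Write $Q_C=Q(\cdot\mid C)$, and define $L^n$ from $(Q_C,L)$ as $K^n$ was defined from $(Q,K)$. Then

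$$
K^{2m}_{x,z}\ge\gamma^2Q(C)\,L^2_{x,z}\qquad\text{for all }x,z\in C.\tag{5}
$$

Draw $x,z$ independently from $Q_C$, and then $e,e'$ independently from $L^2_{x,z}$. The *switch* of the link is $a=e-e'$. Its law is symmetric, and $\|a\|\le2\delta$ if the width is at most $\delta$. Let $V$ be the linear span of the support of $a$.

**Lemma 1.** *For every $\delta\in(0,1)$ there is a link of width at most $\delta$ with the following properties.*

*(i) $V\subset\mathbb R^d\times\{0\}$, and the support of $a$ generates a dense subgroup of $V$.*

*(ii) There are $\bar e\in\mathbb R^{d+1}$ and a measurable $u:C\to\mathbb R^d\times\{0\}$ with $\|u\|\le\delta$ such that, for $Q_C\otimes Q_C$-almost all $(x,y)$ and $L_{x,y}$-almost all $e$,*
$$e^*:=e-u(x)+u(y)-\bar e\in V\qquad\text{and}\qquad\|e^*\|\le\delta .$$

*Proof.* **Step 1: narrow links exist.** Partition $\mathbb R^{d+1}$ into countably many Borel cells of diameter at most $\delta/2$. For cells $B,B'$ define

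$$\Gamma_{B,B'}(x)=\big(K_{x,\cdot}(B),\,K_{\cdot,x}(B')\big)\in L^2(Q)\times L^2(Q).$$

This is a measurable map into a separable space. For each $x$, the inner products of its two components sum to 1 over $(B,B')$. So for some $(B,B')$, the support of the image of $Q$ under $\Gamma_{B,B'}$ contains a pair with positive inner product.

Choose a neighbourhood $O\times O'$ of this pair and $\gamma>0$ such that $\langle g,g'\rangle\ge\gamma$ for all $g\in O$ and $g'\in O'$. The preimage $C$ of $O\times O'$ has positive measure. For $x,z\in C$, the measure

$$\int Q(dy)\,(K_{x,y}|_B)*(K_{y,z}|_{B'})$$

is dominated by $K^2_{x,z}$, has mass at least $\gamma$, and is carried by $B+B'$. Normalizing it gives a link of width at most $\delta$.

**Step 2: proof of (i).** Among all links of width at most $\delta$, choose one that minimizes $\dim V$. Tour lengths are integers and $\delta<1$, so the last coordinate takes a single value under all the $L_{x,y}$. Hence $V\subset\mathbb R^d\times\{0\}$.

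Let $G$ be the closed group generated by the support of $a$, and let $V_0$ be the largest linear subspace of $G$. By the structure of closed subgroups of Euclidean space, there is $\eta\in(0,\delta]$ such that every element of $G$ of norm at most $2\eta$ lies in $V_0$.

Apply Step 1 to $(Q_C,L)$ with width $\eta$. By (5), the result is also a link for $(Q,K)$. The law of its switch $a'$ is absolutely continuous with respect to the law of the difference of two independent draws from $L^4_{x,z}$, where $x,z$ are independent with law $Q_C$.

That difference lies in $G$. To see this, realize the two draws along paths $(x,y_1,y_2,y_3,z)$ and $(x,y_1',y_2',y_3',z)$ with iid vertices of law $Q_C$. Attach a conditionally independent draw from $L$ to every edge between consecutive layers. Pass from the first path to the second by changing $y_1,y_2,y_3$ in turn. Each change alters the sum along the path by a vector distributed as $a$.

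Thus $a'\in G$ and $\|a'\|\le2\eta$, so $a'\in V_0$. Minimality gives $V_0=V$.

**Step 3: proof of (ii).** Let $x_0,x_1,x_2$ be iid with law $Q_C$. Given these, draw $e_i\sim L_{x_{i-1},x_i}$ independently for $i=1,2$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put

$$\bar e=\mathbf Ee_1,\qquad u(x)=\Pi\,\mathbf E[e_1-\bar e\mid x_0=x],\qquad \tilde u(z)=\Pi\,\mathbf E[e_2-\bar e\mid x_2=z].$$

The vector $e_1-\bar e$ has norm at most $\delta$ and last coordinate zero, so the same holds for $u$.

Since $\Pi a=0$, two conditionally independent copies of $\Pi(e_1+e_2)$ given $(x_0,x_2)$ agree. This variable therefore equals its conditional mean:

$$\Pi(e_1-\bar e)+\Pi(e_2-\bar e)=u(x_0)+\tilde u(x_2).$$

Conditioning on $(x_0,x_1,e_1)$ gives $\Pi(e_1-\bar e)=u(x_0)-u(x_1)$. So $e^*$ is the projection of $e-\bar e$ onto $V$, which proves (ii). ∎

Fix such a link and put $q=\dim V$. In the next three lemmas $q\ge1$. Densities, derivatives and Fourier transforms are taken on $V$. Constants $c_r$ may depend on $r$, $\delta$ and the link, and may change from line to line. For $\theta\in V$ define

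$$\Delta(\theta)=\mathbf E\sin^2(\langle\theta,a\rangle/2).$$

**Lemma 2.** *There is a $C^\infty$ probability density $\phi$ on $V$, vanishing outside the ball of radius $\delta$, such that for every integer $r\ge1$,*

$$
|\hat\phi(\theta)|\le c_r\Big(\frac{\sqrt{\Delta(\theta)}}{\|\theta\|}\Big)^r\qquad\text{for all }\theta\ne0.\tag{6}
$$

*Proof.* Let $b_1,\dots,b_q$ be an orthonormal basis of $V$, and let $t_n=2^{-n}\delta/q$ for $n\ge1$. Fix $n$ and $i$. By Lemma 1(i) and symmetry, the sum of some fixed number of independent copies of $a$ falls within $t_n/(2q)$ of $t_nb_i$ with positive probability. Let $A_{n,i}$ have the law of this sum conditioned on that event. Since $|\sin(x+y)|\le|\sin x|+|\sin y|$,

$$\mathbf E\,|\sin(\langle\theta,A_{n,i}\rangle/2)|\le c_n\sqrt{\Delta(\theta)}.$$

Let $\phi$ be the law of $\sum_{n,i}U_{n,i}A_{n,i}$, where the $U_{n,i}$ are uniform on $[-1/2,1/2]$ and all the variables are independent. This series has norm at most $\delta$.

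Given $\theta\ne0$, choose $i$ with $|\langle\theta,b_i\rangle|\ge\|\theta\|/q$. Then $|\langle\theta,A_{n,i}\rangle|\ge t_n\|\theta\|/(2q)$. The characteristic function of $U_{n,i}A_{n,i}$ therefore has modulus

$$
\Big|\mathbf E\,\frac{\sin(\langle\theta,A_{n,i}\rangle/2)}{\langle\theta,A_{n,i}\rangle/2}\Big|\le\frac{4q\,c_n}{t_n}\,\frac{\sqrt{\Delta(\theta)}}{\|\theta\|}.
$$

Multiplying over $n\le r$ gives (6). In particular $\hat\phi$ decays faster than every power, so $\phi$ has a smooth density. ∎

Set $u=0$ outside $C$ and put $\zeta_k'=\zeta_k-u(\xi_{k-1})+u(\xi_k)$. Let $\mathbf P$ be the transition kernel of the Markov chain $(\xi_k,\ s+\zeta_1'+\dots+\zeta_k')$ on $\mathcal X\times\mathbb R^{d+1}$. Convolutions act on the second coordinate, and they commute with $\mathbf P$. For a signed measure $\rho$, let $\|\rho\|$ be the total mass of $|\rho|$.

**Lemma 3.** *For every finite signed measure $\rho$ on $\mathcal X\times\mathbb R^{d+1}$, every multi-index $\alpha$ with $|\alpha|=r\ge1$, and every $j\ge1$,*

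$$\big\|(\rho\,\mathbf P^{(2m+1)j})*\partial^\alpha\phi\big\|\le c_r\|\rho\|\,j^{(q-r)/2}.$$

*Proof.* It suffices to treat point masses. Divide the tours into $j$ groups, each consisting of one spacer tour followed by a block of $2m$ tours. Because of the spacers, the pairs $(x,z)$ of end states of the blocks are iid with law $Q\otimes Q$.

By (5), the sum of the $\zeta_k$ over the $i$th block can be generated as follows. Declare the block active with probability $\gamma^2Q(C)1_C(x)1_C(z)$.

- If it is active, draw $e,e'$ independently from $L^2_{x,z}$ and set $a_i=e-e'$. The block sum is $(e+e')/2+\eta_ia_i/2$, where $\eta_i$ is an independent fair sign.
- If it is inactive, draw the block sum from the residual law and set $a_i=0$.

The $a_i$ are iid. Each is a switch with probability $p_0=\gamma^2Q(C)^3$ and is zero otherwise. The final position has the form $B+\frac12\sum_i\eta_ia_i$, and the signs are independent of $B$, the $a_i$ and the final state, taken jointly.

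The norm to be bounded is therefore at most $\mathbf E\|\partial^\alpha g\|_1$, where $g$ is the random density with

$$\hat g(\theta)=\hat\phi(\theta)\prod_{i\le j}\cos(\langle\theta,a_i\rangle/2).$$

This density vanishes outside the ball of radius $(j+1)\delta$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$
\big(\mathbf E\|\partial^\alpha g\|_1\big)^2\le c_r\,j^q\int_V\|\theta\|^{2r}|\hat\phi(\theta)|^2\big(1-p_0\Delta(\theta)\big)^j\,d\theta .
$$

Apply (6) with exponent $r$ when $\|\theta\|\le1$ and with exponent $r+q$ otherwise. This gives

$$\|\theta\|^{2r}|\hat\phi(\theta)|^2\le c_r\,\Delta(\theta)^r\min\{1,\|\theta\|^{-2q}\}.$$

The last factor is integrable, and $\Delta^r(1-p_0\Delta)^j\le c_rj^{-r}$ for $\Delta\in[0,1]$. The lemma follows. ∎

For a function $g$ on $V$, write $\underline g(v)=\inf\{g(v+v'):v'\in V,\ \|v'\|\le2\delta\}$.

**Lemma 4.** *Let $g\ge0$ be smooth, with $g$ and all its derivatives integrable. For $r\ge q+2$,*

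$$\int\underline g\ \ge\ \frac12\int g-c_r\sum_{|\alpha|=r}\|\partial^\alpha g\|_1 .$$

*Proof.* The mean value theorem and the Sobolev embedding $W^{q,1}\subset L^\infty$ on a ball give

$$g(v)-\underline g(v)\le c\sum_{1\le|\alpha|\le q+1}\int_{\|v'\|\le2\delta}|\partial^\alpha g(v+v')|\,dv'.$$

Integrating in $v$, we get $\int(g-\underline g)\le c\sum_{i=1}^{q+1}\|D^ig\|_1$. For $0<i<r$, the Gagliardo–Nirenberg inequality (Nirenberg, 1959) states that

$$\|D^ig\|_1\le c_r\|g\|_1^{1-i/r}\|D^rg\|_1^{i/r}.$$

Young's inequality now gives $\int(g-\underline g)\le\frac12\|g\|_1+c_r\|D^rg\|_1$. ∎

## Appendix B. Proof of Theorem 1

Take $\delta=\min\{\varepsilon/4,1/2\}$ in Appendix A. If $V=\{0\}$, read both $\phi$ and Lebesgue measure on $V$ as the unit mass at $0$. Then $\underline g=g$, and the proof below applies with the derivative terms omitted.

**Step 1: the filling scheme.** Put $\ell_j=(2m+1)j+m$. We construct nonnegative measures $F_j$ on $\mathbb R^{d+1}$ such that the signed measures

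$$\rho_0=Q_C\otimes\delta_0,\qquad \rho_j=\rho_{j-1}\mathbf P^{\ell_j}-Q_C\otimes F_j$$

satisfy $M_j:=\rho_j*\phi\ge0$. Here $\delta_0$ is the unit mass at the origin. Nonnegativity gives $\|M_j\|=1-\sum_{i\le j}\|F_i\|\ge0$, and hence

$$
\|\rho_j\|\le1+\sum_{i\le j}\|F_i\|\le2.\tag{7}
$$

Suppose that $F_1,\dots,F_{j-1}$ have been chosen. Set

$$\rho'=\rho_{j-1}\mathbf P^{(2m+1)j},\qquad M'=\rho'*\phi=M_{j-1}\mathbf P^{(2m+1)j}\ge0 .$$

By (2), the $\mathcal X$-marginal of $M'$ is $\|M_{j-1}\|Q$.

Write points as $(x,b+v)$ with $b\in V^\perp$ and $v\in V$, and let $\Lambda$ be the $(x,b)$-marginal of $|\rho'|$. Disintegrating $\rho'$ gives

$$M'(dx,db,dv)=\Lambda(dx,db)\,g_{x,b}(v)\,dv,$$

where $g_{x,b}$ is the convolution of $\phi$ with a signed measure of norm 1. For $\Lambda$-almost all $(x,b)$, this function satisfies the hypotheses of Lemma 4. Moreover,

$$
\int\Lambda(dx,db)\,\|\partial^\alpha g_{x,b}\|_1=\|\rho'*\partial^\alpha\phi\|.\tag{8}
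$$

Define

$$F_j(A)=\gamma Q(C)\int_{C\times V^\perp}\Lambda(dx,db)\int_V1_A(b+v+\bar e)\,\underline g_{x,b}(v)\,dv .$$

To check that $M_j\ge0$, let $\Psi\ge0$ be measurable on $\mathcal X\times\mathbb R^{d+1}$. The link gives

$$
M'\mathbf P^m\Psi\ge\gamma Q(C)\int Q_C(dy)\int_{C\times V^\perp}\Lambda(dx,db)\int L_{x,y}(de)\int_V g_{x,b}(v)\,\Psi(y,b+v+\bar e+e^*)\,dv .
$$

The $\mathcal X$-marginal of $M'$ is a multiple of $Q$. So by Lemma 1(ii), we have $e^*\in V$ and $\|e^*\|\le\delta$ outside a null set for this integral. For such $e^*$, the support condition on $\phi$ implies

$$g_{x,b}(v-e^*)\ge(\underline g_{x,b}*\phi)(v)\qquad\text{for all }v\in V.$$

The right side does not involve $y$ or $e$. A change of variable in the inner integral therefore yields

$$M_{j-1}\mathbf P^{\ell_j}=M'\mathbf P^m\ge Q_C\otimes(F_j*\phi),$$

which says that $M_j\ge0$.

**Step 2: the remaining mass.** By Lemma 4, (8), Lemma 3 and (7), for every $r\ge q+2$,

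$$\|F_j\|\ge\tfrac12\gamma Q(C)^2\|M_{j-1}\|-c_rj^{(q-r)/2}.$$

Consequently,

$$\|M_j\|\le\big(1-\tfrac12\gamma Q(C)^2\big)\|M_{j-1}\|+c_rj^{(q-r)/2}.$$

The measures $F_j$ do not depend on $r$. Thus $\|M_j\|$ decays faster than every power of $j$, and $\sum_j\|F_j\|=1$.

**Step 3: one cycle.** Start the chain with kernel $\mathbf P$ from $(\xi_0,v_0)\sim Q_C\otimes\phi$. Let $n_j=\ell_1+\dots+\ell_j$. If the cycle is still running at index $n_j$, end it with probability

$$\frac{d\,[Q_C\otimes(F_j*\phi)]}{d\,[M_{j-1}\mathbf P^{\ell_j}]},$$

evaluated at the current point. By Step 1, this density can be taken to lie in $[0,1]$. Let $N$ be the index at which the cycle ends.

By induction, the point at index $n_j$ has sub-probability law $M_j$ on $\{N>n_j\}$ and $Q_C\otimes(F_j*\phi)$ on $\{N=n_j\}$. Since $n_j=O(j^2)$, Step 2 shows that $N$ has finite moments of all orders.

On $\{N=n_j\}$, split the current position $s$ as $s=Y'+v_1$. To do so, draw $(Y',v_1)$ from the conditional law of $(F_j/\|F_j\|)\otimes\phi$ given that the sum is $s$. Then

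$$
\Pr(N=n_j,\ Y'\in dy,\ \xi_N\in dx,\ v_1\in dv)=F_j(dy)\,Q_C(dx)\,\phi(v)\,dv .
$$

So $(\xi_N,v_1)$ again has law $Q_C\otimes\phi$, and it is independent of $(N,Y')$.

**Step 4: iteration.** Let $N_0$ be the first index with $\xi_{N_0}\in C$, and draw $v_0\sim\phi$ independently. Then $(\xi_{N_0},v_0)\sim Q_C\otimes\phi$. For $k\ge1$, apply Step 3 from $(\xi_{N_{k-1}},v_{k-1})$ to obtain $N_k$, $Y_k'$ and $v_k$.

Given $\mathcal F_{N_{k-1}}$, the law of the $k$th cycle depends only on $(\xi_{N_{k-1}},v_{k-1})$. Suppose this pair has law $Q_C\otimes\phi$ and is independent of $(Y_i',N_i-N_{i-1})_{i<k}$. Then $(Y_k',N_k-N_{k-1},\xi_{N_k},v_k)$ is independent of those variables and has the law found in Step 3. By induction, the pairs $(Y_k',N_k-N_{k-1})$ are iid, and $(\xi_{N_k},v_k)$ has law $Q_C\otimes\phi$ and is independent of the first $k$ of them.

Put $w_k=v_k-u(\xi_{N_k})$, so that $\|w_k\|\le2\delta\le\varepsilon/2$. By construction,

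$$\sum_{i=N_{k-1}+1}^{N_k}\zeta_i=Y_k'+w_k-w_{k-1}.$$

The last coordinate of $w_k$ is zero, so $Y_k'=(Y_k,\sigma_k)$ for some $Y_k\in\mathbb R^d$. Identifying $w_k$ with its first $d$ coordinates proves (a), (b) and (c).

**Step 5: moments.** All cycles start from the same law and follow the same rule, so their totals are identically distributed. Consider the cycle of Step 3. Its first tour starts from $Q_C\le Q/Q(C)$. For $i\ge2$, the $i$th tour starts from $Q$ and is independent of $\mathcal F_{i-2}$, while $\{N\ge i-1\}\in\mathcal F_{i-2}$. Minkowski's inequality gives

$$
\Big\|\sum_{i=1}^NH_i\Big\|_{L^p}\le(\mathbf E_QH_1^p)^{1/p}\Big(Q(C)^{-1/p}+\sum_{i\ge2}\Pr(N\ge i-1)^{1/p}\Big).
$$

The series converges by (c), which proves (d). ∎

## Appendix C. Proof of Theorem 2

There is a set $\mathcal K\subset\mathbb R$, homeomorphic to the Cantor set, on which every continuous function of modulus one is a uniform limit of functions $x\mapsto e^{i\theta x}$. Such a *Kronecker set* is linearly independent over the rationals (Rudin, 1962, Sections 5.1–5.2).

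*Proof of (a).* Let $f$ be a Borel injection of $\mathcal X$ into $\mathcal K$. By rational independence, a finite sum of values of $f$ determines the multiset of its arguments. It does so measurably, because an injective Borel map between standard Borel spaces has a Borel inverse on its range.

Suppose the two sums are independent. Then so are the finite sets $A_i=\{X_t:R_{i-1}<t\le R_i\}$, $i=1,2$. The probability measures

$$\nu_i(B)=\mathbf E\big[\,|A_i\cap B|/|A_i|\,\big]$$

are absolutely continuous with respect to $\pi$, since the chain almost surely avoids any given $\pi$-null set.

Let $E$ be a $\pi\otimes\pi$-null set that carries $\pi(dx)P(x,dy)$. Independence gives

$$\mathbf E\,\frac{|E\cap(A_1\times A_2)|}{|A_1||A_2|}=(\nu_1\otimes\nu_2)(E)=0.$$

But $(X_{R_1},X_{R_1+1})\in E\cap(A_1\times A_2)$ with probability 1, a contradiction. ∎

*Proof of (b).* Let $\omega_t$ be iid and uniform on $\mathbb G=\{\pm1\}^{\mathbb N}$, and let $X_t=(\omega_t,\omega_{t+1})$. Then $P^2(x,\cdot)=\pi$. Let $f$ be a homeomorphism of $\mathcal X=\mathbb G^2$ onto $\mathcal K$. Write $Y=Y_1$ and $\sigma=R_1-R_0$, and suppose that $\mathbf Ee^{c\sigma}<\infty$ for some $c>0$.

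**Step 1: a Wald identity.** The eigenvalue 1 of $P$ on $C(\mathcal X)$ is simple and isolated. Let $\psi$ be continuous, of modulus one, and in a small open uniform neighbourhood $\mathcal U$ of 1. Perturbation theory (Kato, 1966) gives $\lambda(\psi)$ and $r_\psi$, continuous in $\psi$, with

$$\psi\,Pr_\psi=\lambda(\psi)r_\psi,\qquad\lambda(1)=1,\qquad e^{-c/2}\le|\lambda(\psi)|\le1,\qquad\|r_\psi-1\|_\infty\le\tfrac12 .$$

If $\psi=e^{i\theta f}\in\mathcal U$, then

$$e^{i\theta(w_0+S_{R_0+n}-S_{R_0})}\lambda(\psi)^{-n}r_\psi(X_{R_0+n+1}),\qquad n\ge0,$$

is a martingale. Up to time $\sigma$ it is bounded by $2e^{c\sigma/2}$. Optional stopping and the three hypotheses give

$$\mathbf Ee^{i\theta w_0}\cdot\mathbf Er_\psi(X_{R_0+1})\cdot\Big(1-\mathbf E\big[e^{i\theta Y}\lambda(\psi)^{-\sigma}\big]\Big)=0.$$

The second factor is nonzero. The first is entire in $\theta$ and equals 1 at the origin, so its zeros are isolated. By continuity,

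$$
\mathbf E\big[e^{i\theta Y}\lambda(e^{i\theta f})^{-\sigma}\big]=1\qquad\text{whenever }e^{i\theta f}\in\mathcal U.\tag{9}
$$

**Step 2: extension to all continuous functions.** If $e^{i\theta_jf}\to1$ uniformly, then (9) gives $\mathbf Ee^{i\theta_jY}\to1$, so $e^{i\theta_jY}\to1$ in $L^2$. By the Kronecker property, the map $e^{i\theta f}\mapsto e^{i\theta Y}$ therefore extends to a continuous homomorphism $J$. It maps continuous functions of modulus one to random variables of modulus one.

For real $g\in C(\mathcal X)$, Stone's theorem gives a real random variable $Y_g$ with $J(e^{itg})=e^{itY_g}$ for each $t$. The map $g\mapsto Y_g$ is linear. If $g$ is integer-valued then so is $Y_g$, as one sees by taking $t=2\pi$. Passing to the limit in (9),

$$
\mathbf E\big[e^{itY_g}\lambda(e^{itg})^{-\sigma}\big]=1\qquad\text{whenever }e^{itg}\in\mathcal U.\tag{10}
$$

Put $s^2(g)=\mathbf{Var}_\pi\, g(X_1)+2\,\mathbf{Cov}_\pi(g(X_1),g(X_2))$. The usual second-order expansion of the eigenvalue is

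$$\lambda_t:=e^{-it\mathbf E_\pi g}\lambda(e^{itg})=1-\tfrac12s^2(g)t^2+o(t^2).$$

With $D=Y_g-\sigma\mathbf E_\pi g$, identity (10) reads $1-\mathbf Ee^{itD}=\mathbf E[e^{itD}(\lambda_t^{-\sigma}-1)]$. Divide by $t^2$ and let $t\to0$. Dominated convergence on the right gives

$$
\mathbf E\big(Y_g-\sigma\mathbf E_\pi g\big)^2=s^2(g)\,\mathbf E\sigma .\tag{11}
$$

**Step 3: a random graph.** Fix $n$ and put $M=2^n$. For $a,b\in\{\pm1\}^n$, let $g_{ab}$ indicate that the two components of the state begin with $a$ and $b$. Write $Y_{ab}=Y_{g_{ab}}$, which is an integer.

Constants and the functions $\sum_b(g_{ab}-g_{ba})$ have $s^2=0$. So (11) gives

$$
\sum_{a,b}Y_{ab}=\sigma,\qquad\sum_bY_{ab}=\sum_bY_{ba}\quad\text{for every }a.\tag{12}
$$

Also $\mathbf E_\pi g_{ab}=M^{-2}$ and $s^2(g_{ab})\le M^{-2}+2M^{-3}1\{a=b\}$. Summing (11) over $a,b$ and using (12),

$$\mathbf E\sum_{a,b}Y_{ab}(Y_{ab}-1)\le M^{-2}\big(2\mathbf E\sigma+\mathbf E\sigma^2\big).$$

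Each summand is a nonnegative integer. Hence the event $\Omega_n$ that all $Y_{ab}\in\{0,1\}$ has probability tending to 1.

On $\Omega_n$, the pairs with $Y_{ab}=1$ form a directed graph with $\sigma$ edges. By (12), each vertex has equal in-degree and out-degree. So the product of $ab$ over all edges is the identity of the group $\{\pm1\}^n$.

**Step 4: the contradiction.** For a character $\chi$ of $\{\pm1\}^n$, let $g=\sum_{a,b}\chi(ab)g_{ab}$. If $\chi$ is nontrivial, then $Pe^{itg}=\cos t$. Thus $\lambda(e^{itg})=\cos t$ for $t$ in an interval around 0 that does not depend on $n$ or $\chi$. On $\Omega_n$,

$$e^{itY_g}(\cos t)^{-\sigma}=\prod_{\text{edges }(a,b)}\big(1+i\chi(ab)\tan t\big).$$

The average of this product over all $M$ characters is $\sum_kA_k(i\tan t)^k$. Here $A_k$ counts the sets of $k$ edges whose product is the identity. In particular $A_0=A_\sigma=1$ and $0\le A_k\le\binom\sigma k$. Define

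$$\Phi_n(z)=\mathbf E\Big[1_{\Omega_n}\sum_{k\ge1}A_kz^k\Big].$$

These functions are analytic and uniformly bounded on the disc $|z|<e^c-1$.

Now average (10) over the nontrivial characters. The trivial character and the event $\Omega_n^c$ contribute $o(1)$, because $(\cos t)^{-\sigma}$ is integrable. Therefore $\Phi_n(i\tan t)\to0$ for all small real $t$. By Vitali's theorem, $\Phi_n\to0$ throughout the disc. But for small real $z>0$,

$$\Phi_n(z)\ge\mathbf E[1_{\Omega_n}z^\sigma]\to\mathbf Ez^\sigma>0,$$

a contradiction. ∎

It remains to justify the claim in Remark 3 about this chain. Take $l=2$, $h=1$ and $Q=\pi$. The sum over two or more tours determines the states visited, so it has no atoms given the end states. Every switch is therefore nonzero, which forces $V=\mathbb R\times\{0\}$ and $u=0$. Hence $w_k=v_k$ is independent of $X_{R_k+1}$.

## Appendix D. Proof of Theorem 3

We use Theorem 1 of Bashtova and Shashkin (2020). Let $\tilde S$ be an $\mathbb R^d$-valued process, started at 0, whose cycle lengths and increment paths over successive cycles are iid. Suppose that the length $\sigma$ of a cycle and the largest displacement within it have finite $p$th moments, where $p>2$, and that the cycle increment $\bar Y$ has mean zero. Then $\tilde S$ can be coupled with a standard Wiener process $W$ so that, with $\Sigma=\mathbf{Var}(\bar Y)/\mathbf E\sigma$,

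$$
\sup_{s\le t}\|\tilde S(s)-\Sigma^{1/2}W(s)\|=o(t^{1/p})\qquad\text{with probability 1}.\tag{13}
$$

Take the cycles of Theorem 1, and put

$$\bar S_n=S_n-n\mathbf E_\pi f,\qquad \bar Y_k=Y_k-\sigma_k\mathbf E_\pi f,\qquad \tilde S(t)=\sum_k\bar Y_k1\{R_k-R_0\le t\}.$$

Let $H_i=\max_{T_{i-1}<n\le T_i}\|\bar S_n-\bar S_{T_{i-1}}\|$, and let $D_k$ be the total of the $H_i$ over the $k$th cycle. By (3) and Theorem 1(d), both $\sigma_k$ and $D_k$ have finite $p$th moments. So does $\bar Y_k$, since $\|\bar Y_k\|\le D_k+\varepsilon$.

The $D_k$ are identically distributed. By (1) and the Borel–Cantelli lemma, for $n\ge R_0$,

$$
\|\bar S_n-\bar S_{R_0}-\tilde S(n-R_0)\|\le\varepsilon+\max_{k\le n+1}D_k=o(n^{1/p})\qquad\text{with probability 1}.\tag{14}
$$

The ergodic theorem, (1) and the iid strong law give $\mathbf E\bar Y_1=0$, so (13) applies. Attach the chain to that coupling through its conditional law given $(Y_k,\sigma_k)_{k\ge1}$.

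Since $R_0$ is finite, $\|W(n)-W(n-R_0)\|=O(\sqrt{\log n})$ with probability 1. Combining this with (13) and (14) gives $\|\bar S_n-\Sigma^{1/2}W(n)\|=o(n^{1/p})$. In particular the central limit theorem holds with covariance $\Sigma$. Thus $\Sigma=\Sigma_f$, which is (4). ∎
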